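\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[margin=2.5cm]{geometry}
\usepackage[authoryear,round]{natbib}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bpi}{\bar{\pi}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Stability of Pseudo-Marginal Metropolis--Hastings with Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a target density can only be estimated, the estimate at the current state may be kept or redrawn. Keeping it gives the pseudo-marginal algorithm, which is exact but gets stuck. Redrawing it gives the noisy algorithm, which can be transient however many samples are averaged. We propose a third option: keep the estimate, allow each accepted state $L$ proposals, and return to its predecessor when these run out. Suppose only that the pseudo-marginal chain is irreducible and aperiodic, and that $L\geq3$ exceeds the reciprocal of its mean acceptance rate. We prove that the new algorithm converges, from almost every starting point, to the pseudo-marginal target weighted by the survival probability of a branching process. Its bias in total variation is at most four times the stationary probability of $L$ consecutive rejections. For large $L$ it inherits geometric ergodicity from the ideal Metropolis--Hastings chain as soon as the weights satisfy $\inf_x\E\min\{1,W_x\}>0$. With a positive continuous target and a regular random walk proposal, it is also geometrically ergodic when the probability of a non-zero estimate vanishes in the tails, even if the ideal chain is not. Finally, under the inheritance conditions, a warm start and a moment of order $1+k\in(1,2]$, a suitable $L$ gives the minimax mean square error $n^{-2k/(1+k)}$, which pseudo-marginal averages miss when $k<1$.
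\medskip

\textbf{Keywords:} Pseudo-marginal Monte Carlo; Noisy Metropolis--Hastings; Branching processes; Geometric ergodicity; Approximate Bayesian computation.
\end{abstract}

\section{Introduction}

\subsection{Estimated densities and the pseudo-marginal algorithm}

Let $\pi$ be a probability distribution on a Polish space $\X$, whose density can be estimated without bias but not evaluated. This is the situation in latent variable models, in particle Markov chain Monte Carlo and in approximate Bayesian computation (ABC). We write the estimate at $x$ as $\pi(x)W_x$, where the weight $W_x\sim Q_x$ is non-negative with mean one. It may be zero, and it need not be an average.

Fix a proposal kernel $q$. Let $r(x,y)$ be its Hastings ratio for $\pi$, in the general form of \citet{T98}, and let $\alpha:=\min\{1,r\}$. The Metropolis--Hastings chain that accepts with probability $\alpha$ is called the marginal chain. The pseudo-marginal algorithm \citep{B03,AR09} moves instead on $\Sp:=\X\times(0,\infty)$. From $s=(x,w)$, its accepted moves and its acceptance probability are given by
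\begin{align*}
A(s;dy,du):=q(x,dy)Q_y(du)\min\{1,r(x,y)u/w\}\quad\text{and}\quad a(s):=A(s,\Sp),
\end{align*}
and its transition kernel is $\bar P:=A+(1-a)I$. With $\bpi(dx,dw):=\pi(dx)Q_x(dw)w$,
\begin{align}\label{eq:sym}
\bpi(ds)A(s,ds')=\bpi(ds')A(s',ds).
\end{align}
Hence $\bpi$ is invariant, and its first marginal is $\pi$. \emph{We assume throughout that $\bar P$ is $\bpi$-irreducible and aperiodic, and that $\pi$ is not a point mass.} It follows that $a>0$ everywhere, and that $\sum_{j\geq1}A^j(s,B)>0$ for all $s$ whenever $\bpi(B)>0$.

The weakness of this algorithm is that $a$ can be arbitrarily small. It is not geometrically ergodic when the weights are unbounded \citep{AR09,AV15}, nor in typical ABC problems with local proposals \citep{LL14}. Its averages may have infinite asymptotic variance \citep{DL18}. Subgeometric rates of convergence are given by \citet{ALPW22}.

\subsection{The noisy algorithm}

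The noisy algorithm, or Monte Carlo within Metropolis, avoids long holding times by redrawing $w$ at each iteration. It is biased, and the bias is reduced by averaging $N$ estimates. Following the analyses of \citet{AR09} and \citet{AFEB16} for uniformly ergodic marginal chains, \citet{MLR16} proved that it inherits geometric ergodicity for large $N$. They require positive weights that converge to one uniformly in $x$, together with a condition on negative moments or on the proposal. Without uniformity, they show that the noisy chain can be transient for every $N$.

\citet{MRS20} obtain a bias of order $N^{-1/2}$ under uniform bounds on moments of orders $2$ and $-2$. They treat non-uniform noise by assuming a drift condition for the noisy chain, or by confining it to a sublevel set of a drift function. \citet{NFW12} use a coupling to argue for a bias of order $N^{-1}$ when the estimates are asymptotically normal.

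\subsection{The backtracking algorithm}

We keep the pseudo-marginal acceptance rule, but limit the number of proposals made from any state. Each accepted state receives a budget of $L$ proposals. When the current state has no budget left, the algorithm goes back to the state from which it was reached, and carries on with what remains of the budget there. Algorithm~\ref{alg} expresses this with a stack, which is initially empty, and a starting distribution $\nu$ on $\Sp$.

\begin{algorithm}[ht]
\caption{\label{alg}Iteration $n\geq0$ of the backtracking algorithm}
\begin{enumerate}
\item[1.] If the stack is empty, place a draw from $\nu$ on it.
\item[2.] Remove the top entry $(x,w)$, and output $S_n:=(x,w)$ and $X_n:=x$.
\item[3.] Generate $Y\sim q(x,\cdot)$ and then $U\sim Q_Y$.
\item[4.] With probability $\min\{1,r(x,Y)U/w\}$, place $L$ copies of $(Y,U)$ on top of the stack.
\end{enumerate}
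\end{algorithm}

An iteration needs one new estimate, whatever the value of $L$. In practice each accepted state is stored once, with its estimate and a counter. The choice $L=\infty$ is the pseudo-marginal algorithm.

\subsection{Objectives of the article}

\citet{MLR16} ask whether an inexact algorithm has a limiting distribution, whether it behaves like the marginal chain, and whether its limit approaches $\pi$. We address these questions for Algorithm~\ref{alg}, under the following requirement on the budget.

\begin{verse}
\textbf{(L)} $L\geq3$ and $L\,\bpi(a)>1$.
\end{verse}

Here $\bpi(a)$ is the mean acceptance rate of the pseudo-marginal chain, so (L) always holds for large $L$. Our answers are as follows.
\begin{enumerate}
\item[1.] A limiting distribution $\pi_L$ exists, from almost every starting point, and has an explicit form (Theorem~\ref{thm:limit}). Nothing further is assumed about the weights or the marginal chain.
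\item[2.] If the marginal chain is geometrically ergodic and $\inf_x\E\min\{1,W_x\}>0$, then for large $L$ the output is a function of a geometrically ergodic Markov chain (Theorem~\ref{thm:inherit}). The same holds, whatever the marginal chain, if the set $\{a>1/(2L)\}$ is small (Theorem~\ref{thm:tails}).
\item[3.] With no further assumption, $\|\pi_L-\pi\|_{TV}\leq4\bpi((1-a)^L)\to0$ (Theorem~\ref{thm:bias}). No mixing time enters this bound.
\end{enumerate}
Under the first pair of conditions in item 2, a warm start and a moment condition, we also obtain the minimax rate for the mean square error (Theorem~\ref{thm:mse} and Proposition~\ref{prop:lower}).

Several of the ingredients are known. Retracting after a fixed number of failed trials is used to grow polymer configurations in the recoil growth method of \citet{CWFA99}. Splitting a supercritical tree into infinite lines of descent and finite bushes is classical \citep{AN72}. For depth-first search in random graphs, see \citet{JJ24}. Branching processes with symmetric kernels are studied by \citet{BJR07}, and our Lemma~\ref{lem:schur} is an analogue of their survival criterion and their bound for the dual kernel. The chain of accepted states is used by \citet{DR11} and \citet{DL18}. As far as we know, Algorithm~\ref{alg} and the results above are new.

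\subsection{Geometric ergodicity}

We call a set $C$ small for a kernel $M$ if $(I+M)^n(y,\cdot)\geq\nu_0$ for all $y\in C$, for some $n$ and some non-zero measure $\nu_0$. For irreducible aperiodic chains, this agrees with the usual notions of small and petite sets.

\begin{definition}
An irreducible aperiodic Markov kernel $M$ with invariant distribution $\eta$ is geometrically ergodic if there is $t<1$ such that $\|M^n(y,\cdot)-\eta\|_{TV}=O(t^n)$ for $\eta$-a.e.\ $y$.
\end{definition}

We use three standard facts about an irreducible aperiodic kernel with invariant distribution $\eta$.
\begin{enumerate}
\item[(F1)] From every point of a set of full $\eta$-measure, the chain converges to $\eta$ in total variation and obeys the strong law for all $\eta$-integrable functions \citep[Chapters 9, 13 and 17]{MT09}.
\item[(F2)] It is geometrically ergodic if and only if $\sup_{y\in C}\E_y[\kappa^{\sigma_C}]<\infty$ for some $\kappa>1$ and some non-empty small set $C$, where $\sigma_C$ is the return time (\citealp[Theorem 15.0.1]{MT09}; \citealp[Proposition 2.1]{RR97}).
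\item[(F3)] If it is reversible, it is geometrically ergodic if and only if its norm on the mean-zero functions in $L^2(\eta)$ is less than one \citep{RR97,RT01}.
\end{enumerate}

\subsection{Outline of the paper}

Section~\ref{sec:ex} gives examples. Section~\ref{sec:limit} identifies the limiting distribution, Section~\ref{sec:geom} treats geometric ergodicity, and Section~\ref{sec:bias} bounds the bias and the mean square error. Theorems are proved in the main text, and the remaining proofs are in Appendix~\ref{app}.

\section{Motivating examples}\label{sec:ex}

\subsection{Transience under every refreshing rule}

One might hope to stabilise the noisy algorithm by changing its acceptance rule. A \emph{refreshing rule} for a symmetric proposal draws $N$ fresh positive estimates $\mathbf v$ at the current point and $N$ fresh positive estimates $\mathbf u$ at the proposed point, and accepts with probability $\psi(\mathbf v,\mathbf u)$. As the normalising constant is unknown, we ask that $\psi(c\mathbf v,c\mathbf u)=\psi(\mathbf v,\mathbf u)$ for $c>0$. We also ask that the rule work properly without noise:
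\begin{align*}
\psi(\one,t\one)=t\,\psi(t\one,\one)\ \text{ for }t>0,\qquad\inf_{t\geq1}\psi(\one,t\one)>0,
\end{align*}
where $\one=(1,\dots,1)$. The Metropolis and Barker rules qualify, whether they are applied to means, medians or geometric means. The next result extends the period-three counterexample of \citet{MLR16} to all such rules.

\begin{proposition}\label{prop:nogo}
Let $\pi(i)\propto2^{-i}$ on $\{0,1,\dots\}$ and let $q$ be the simple symmetric random walk, so that the marginal chain is geometrically ergodic. There is one family of positive weights of mean one for which every refreshing rule, with any $N$, gives a transient chain.
\end{proposition}

Theorems~\ref{thm:limit} and~\ref{thm:bias} apply to these weights, as they do to any others.

\subsection{Weights that deteriorate in the tails}

In the example of \citet[Section 3.4]{MLR16} that is transient for all $N$, the target is $\pi(i)=2^{-i}$ for $i\geq1$ and the proposal is a simple random walk. For $i\geq2$, a single weight equals $i$ with probability at least $1/(2i)$, and is otherwise at most $1/i$. Considering a move to $i+1$ with weight $i+1$ shows that $a(i,w)\geq c/i$ for $w\leq i$, where $c>0$. Under (L), Theorem~\ref{thm:bias} then gives
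\begin{align*}
\|\pi_L-\pi\|_{TV}\leq4\sum_{i\geq1}2^{-i}e^{-cL/i}\leq4e^{-c\sqrt L}+8\cdot2^{-\sqrt L}.
\end{align*}

\subsection{ABC with a heavy-tailed posterior}\label{sec:abc}

Take a flat prior on $\mathbb R$ and simulate a datum $x+Z$, with $Z$ standard Cauchy. Estimate the likelihood by the indicator that $|x+Z|\leq1$, and use a Gaussian random walk proposal. The noisy algorithm is undefined, since both estimates can vanish. The pseudo-marginal chain is not geometrically ergodic \citep{LL14}. Neither is the marginal chain, because $\pi$ has polynomial tails \citep{MT96}. By Corollary~\ref{cor:tails}, the backtracking algorithm is geometrically ergodic for every budget that satisfies (L).

\section{Existence of a limiting distribution}\label{sec:limit}

\subsection{Family trees}

When an entry is removed from the stack and its proposal is accepted, we call the $L$ new entries its children. An entry of type $s$ thus has no children with probability $1-a(s)$, and has $L$ children of a common type in $ds'$ with probability $A(s,ds')$. Algorithm~\ref{alg} lists, in depth-first order, a sequence of independent family trees whose roots have law $\nu$.

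Let $\tau$ be the number of entries in a tree, and let $b(s):=\Prob_s[\tau=\infty]$. Define
\begin{align*}
g:=1-b,\qquad h:=1-g^L,\qquad\ell:=\sum_{j=0}^{L-1}g^j,\qquad D:=Lg^{L-1}.
\end{align*}
Then $h(s)$ is the probability that the algorithm, having accepted $s$, never retreats past it. We have $h=\ell b$ and $1\leq\ell\leq L$. Conditioning on the first generation gives
\begin{align}\label{eq:fix}
b=Ah,\qquad\text{or equivalently}\qquad g=1-a+A(g^L).
\end{align}

\begin{theorem}\label{thm:limit}
Assume (L). Let $\bpi_L(ds):=\bpi(ds)h(s)/\bpi(h)$, and let $\pi_L$ be its marginal on $\X$. There is a set $\Sp_0$ with $\bpi(\Sp_0)=1$ such that, whenever $\nu(\Sp_0)=1$,
\begin{enumerate}
\item the law of $S_n$ converges to $\bpi_L$ in total variation;
\item $n^{-1}\sum_{t<n}f(X_t)\to\pi_L(f)$ almost surely, for every $\pi$-integrable $f$.
\end{enumerate}
\end{theorem}

The first lemma shows that $\bpi_L$ is well defined. It will also give the bound on the bias.

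\begin{lemma}\label{lem:schur}
For every bounded $f\geq0$, $\bpi(fAf)\leq\bpi(f^2/\ell)$. If (L) holds, then $b>0$ everywhere.
\end{lemma}

\subsection{The active stack}

Assume (L) from now on. The stack grows without bound, but most of it is never used. Imagine that the whole sequence of roots is placed on the stack in advance, and call an entry \emph{immortal} if its tree is infinite and \emph{mortal} otherwise. Since $\nu(b)>0$, the stack almost surely always holds an immortal entry, and nothing below the highest one is ever reached.

The \emph{active stack} $\Phi_n$ is the finite word formed by the types of the entries at the start of iteration $n$, from the top down to and including the highest immortal entry. Its first letter is $S_n$. It depends on the future of the run, and is used only in the analysis. We identify one-letter words with points of $\Sp$.

\begin{lemma}\label{lem:markov}
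The process $\Phi$ is a Markov chain, whose kernel $\mathbf P$ acts as follows.
\begin{enumerate}
\item A one-letter word $s$ is replaced by $j\in\{1,\dots,L\}$ copies of $s'$ with probability $A(s,ds')g(s')^{j-1}b(s')/b(s)$.
\item In a longer word, the first letter $s$ is deleted with probability $(1-a(s))/g(s)$, and is replaced by $L$ copies of $s'$ with probability $A(s,ds')g(s')^L/g(s)$.
\end{enumerate}
\end{lemma}

The state space consists of the words in which every letter but the last has $g>0$. Mortal trees are finite, so $\Phi$ reaches $\Sp$ from any word. Let $T$ be the return time to $\Sp$, and let $\hat S_0,\hat S_1,\dots$ be the successive one-letter words. Summing over $j$ in (i) shows that $\hat S$ has transition kernel
\begin{align*}
J(s,ds'):=A(s,ds')h(s')/b(s).
\end{align*}
By \eqref{eq:sym}, $J$ is reversible for the finite measure $\mu(ds):=\bpi(ds)h(s)b(s)$. We write $\hat\mu:=\mu/\mu(\Sp)$. Since $b\leq h\leq Lb$,
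\begin{align}\label{eq:comp}
J^j(s,ds')\geq A^j(s,ds')b(s')/b(s)\quad\text{and}\quad\mathbf P(s,ds')\geq J(s,ds')/L,\qquad s,s'\in\Sp.
\end{align}

\begin{lemma}\label{lem:occ}
For measurable $B\subseteq\Sp$,
\begin{align*}
\int\mu(ds)\,\E_s\Big[\sum_{n=1}^T1_B(S_n)\Big]=\bpi(h1_B),
\end{align*}
where the expectation refers to $\Phi$ started from the one-letter word $s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By \eqref{eq:comp}, $J$ is $\mu$-irreducible, and hence so is $\mathbf P$. Because $\mu J=\mu$, the measure
\begin{align*}
\Pi(\cdot):=\int\mu(ds)\,\E_s\Big[\sum_{n=1}^T1\{\Phi_n\in\cdot\}\Big]
\end{align*}
is unchanged if the sum runs from $0$ to $T-1$. It is therefore invariant for $\mathbf P$. Its restriction to $\Sp$ is $\mu$, which is equivalent to $\bpi$. By Lemma~\ref{lem:occ}, $\Pi$ is finite, and after normalisation the first letter has law $\bpi_L$.

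Suppose that $\mathbf P$ has period $d\geq2$. Let $c(s)\in\mathbb Z/d\mathbb Z$ be the cyclic class of $s$, defined for $\bpi$-a.e.\ $s$. Taking $j=1$ in Lemma~\ref{lem:markov} shows that $c(s')=c(s)+1$ for almost every pair under $\bpi(ds)A(s,ds')$. Taking $j=2$ followed by a deletion shows that $c(s')=c(s)+2$ for almost every such pair with $a(s')<1$. Hence $a=1$ almost everywhere. But then $c$ defines a cyclic partition for $\bar P$, which is aperiodic. This contradiction shows that $\mathbf P$ is aperiodic.

Let $\Sp_0$ be the set of one-letter words from which the conclusions of (F1) hold. The first one-letter word $\hat S_0$ is the first immortal root. It appears at a finite time $T_0$ and has law $\nu(ds)b(s)/\nu(b)$, so it lies in $\Sp_0$. Both claims follow from the strong Markov property at $T_0$ and the bound $\pi_L\leq\pi/\bpi(h)$.
\end{proof}

\section{Geometric ergodicity}\label{sec:geom}

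We say that the backtracking algorithm is geometrically ergodic if $\Phi$ is. One step of $\Phi$ is one iteration, so time is counted in estimates of the density. As usual, the property gives a central limit theorem, centred at $\pi_L(f)$, whenever $\pi(|f|^{2+\delta})<\infty$ for some $\delta>0$ \citep{CG94}.

Two things have to be controlled: the time lost in finite trees, and the mixing of $J$. Put
\begin{align*}
F_z(s):=\E_s[z^\tau;\tau<\infty]\quad\text{and}\quad H:=\{s\in\Sp:a(s)>1/(2L)\}.
\end{align*}
The set $H$ is non-empty under (L).

\begin{lemma}\label{lem:dead}
Assume (L) and $\inf_Hb>0$. Then $\sup_sF_z(s)<\infty$ for some $z>1$.
\end{lemma}

\begin{lemma}\label{lem:crit}
Assume (L) and $\inf_Hb>0$. Suppose that a non-empty set $C$ is small for $J$, and that the chain $\hat S$ satisfies $\sup_{s\in C}\E_s[\kappa^{\sigma_C}]<\infty$ for some $\kappa>1$. Then the backtracking algorithm is geometrically ergodic. Moreover, for $\bpi$-a.e.\ $s$ and $\nu=\delta_s$, the law of $S_n$ converges to $\bpi_L$ exponentially fast in total variation, at a rate that may depend on $s$.
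\end{lemma}

\subsection{Inheritance from the marginal chain}

\begin{verse}
\textbf{(P1)} The marginal chain is geometrically ergodic.
\end{verse}

\begin{verse}
\textbf{(W0)} There is $K\geq2$ such that $Q_x([1/K,K])\geq1/K$ for all $x\in\X$.
\end{verse}

By Markov's inequality, $Q_x([1/K,K])\geq\E\min\{1,W_x\}-2/K$. Thus (W0) is equivalent to $\inf_x\E\min\{1,W_x\}>0$. It only rules out weights that tend to zero in probability along some sequence of states. It holds for any homogeneous weights, and for any uniformly integrable family.

Under (P1) there is $\gamma\in(0,1]$ such that, for all bounded $f$ and $\pi$-a.e.\ $x$,
\begin{align}\label{eq:gamma}
\frac12\iint\pi(dx)q(x,dy)\alpha(x,y)(f(x)-f(y))^2\geq\gamma\operatorname{Var}_\pi(f)\quad\text{and}\quad\int q(x,dy)\alpha(x,y)\geq\gamma.
\end{align}
The first bound comes from (F3), and the second from \citet[Theorem 5.1]{RT96}. The set where the second holds has a subset of full measure that is absorbing for the marginal chain \citep[Proposition 4.2.3]{MT09}. No move with $r=0$ is ever accepted, so $A$ does not leave this subset either. We restrict to it, and so assume that the bound holds for all $x$.

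\begin{theorem}\label{thm:inherit}
Assume (P1) and (W0). For every $L\geq2K^3/\gamma$, condition (L) holds and the backtracking algorithm is geometrically ergodic.
\end{theorem}

In contrast with the results for the noisy algorithm, the noise need not be small, and there is no condition on negative moments or on the proposal. The proof uses the set $G:=\X\times[1/K,K]$ and a comparison of Dirichlet forms, in the spirit of \citet{AV15} and \citet{DL18}.

\begin{lemma}\label{lem:gap}
Assume (P1) and (W0). Then $a(x,w)\geq\gamma/(K^2(1+w))$. If $L\geq2K^3/\gamma$, then (L) holds and
\begin{enumerate}
\item $b\geq\gamma/(2K^3)\geq1/L$ and $h\geq1/2$ on $G$;
\item $b(s)\geq a(s)/(2K^2)$ and $J(s,G)\geq1/(2K^2)$ for all $s$;
\item the right spectral gap of $J$ is at least $\gamma/(16K^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:inherit}]
Part (ii) of Lemma~\ref{lem:gap} gives $\inf_Hb\geq1/(4K^2L)$. By part (iii) and (F3), the lazy kernel $(I+J)/2$ is geometrically ergodic. Take $C$ and $\kappa$ from (F2) for this kernel. Then $C$ is also small for $J$. With probability $1/2$ the first step of the lazy chain is a step of $J$, and on this event its return time is at least that of the embedded $J$-chain. The exponential moment for $J$ is therefore at most twice that for the lazy chain, and Lemma~\ref{lem:crit} applies.
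\end{proof}

\subsection{Conditions on the tails}

In many applications the estimates become useless far from the mode, and (W0) fails. The rejections that then trap the pseudo-marginal chain make the backtracking algorithm retreat.

\begin{theorem}\label{thm:tails}
Assume (L), and suppose that $H$ is small for $\bar P$. Then the backtracking algorithm is geometrically ergodic.
\end{theorem}

\begin{proof}
Since $I+\bar P\leq2(I+A)$, there are $n$ and $\nu_0\neq0$ such that $(I+A)^n(s,\cdot)\geq\nu_0$ for $s\in H$. By \eqref{eq:comp}, $H$ is small for $J$. Also $Ab\leq Ah=b$, so on $H$
\begin{align*}
b\geq2^{-n}(I+A)^nb\geq2^{-n}\nu_0(b)=:\beta>0.
\end{align*}
Take the drift function $V:=1/h\geq1$. Then
\begin{align*}
JV=a/b\leq La\,V.
\end{align*}
Hence $JV\leq V/2$ outside $H$, while $JV\leq1/\beta$ on $H$. The process $2^jV(\hat S_j)$, started outside $H$ and stopped on entering it, is a supermartingale. Therefore $\E_s[2^{\sigma_H}]\leq2JV(s)\leq2/\beta$ for $s\in H$, and Lemma~\ref{lem:crit} applies with $C=H$.
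\end{proof}

Apart from irreducibility and aperiodicity, Theorems~\ref{thm:limit}, \ref{thm:tails} and~\ref{thm:bias} use only the symmetry \eqref{eq:sym}. This symmetry is preserved if, for a fixed $\Lambda\in(0,\infty)$, we also reject every move with $|\log(r(x,y)u/w)|>\Lambda$. We call this the \emph{capped} acceptance rule. The cap $\Lambda$ may be arbitrarily large, and (L) then refers to the capped acceptance rate.

\begin{corollary}\label{cor:tails}
Let $\pi$ have a positive continuous density on $\mathbb R^d$. Let $q$ be a random walk whose increment density is symmetric, bounded, positive and continuous. Assume (L). The backtracking algorithm is geometrically ergodic in each of the following cases.
\begin{enumerate}
\item $\Prob[W_x>0]\to0$ as $\|x\|\to\infty$.
\item The acceptance rule is capped, $\log W_x$ has a positive density $p(x,t)$ that is jointly continuous, and $\sup_tp(x,t)\to0$ as $\|x\|\to\infty$.
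\end{enumerate}
\end{corollary}

\subsection{Remarks on the conditions}

Case (i) covers ABC with an indicator kernel, whenever the probability of matching the data vanishes at infinity. Case (ii) covers log-normal weights whose log-variance is positive, continuous and tends to infinity, at any speed. Neither case restricts the tails of $\pi$. \citet{MLR16} suggested that noise might make an inexact chain geometrically ergodic when the marginal chain is not. For the backtracking algorithm this does happen, as in Section~\ref{sec:abc}.

\section{Convergence of the limiting distribution}\label{sec:bias}

\subsection{Convergence in total variation}

Let $R_L:=\bpi((1-a)^L)$ be the probability that the stationary pseudo-marginal chain rejects its next $L$ proposals. Since $a>0$, it tends to zero as $L\to\infty$.

\begin{theorem}\label{thm:bias}
Assume (L). Then
\begin{align*}
R_L\leq1-\bpi(h)\leq4R_L\qquad\text{and}\qquad\|\pi_L-\pi\|_{TV}\leq\|\bpi_L-\bpi\|_{TV}\leq4R_L.
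\end{align*}
\end{theorem}

An accepted state can be abandoned after a long and complicated excursion. The theorem shows that, on average under $\bpi$, at least a quarter of the probability of abandonment comes from simply rejecting $L$ times in a row.

\begin{proof}
Put $\epsilon:=1-\bpi(h)=\bpi(g^L)$. Since $b\leq a$, we have $R_L\leq\epsilon$. If $\epsilon=0$ there is nothing more to prove. Otherwise let $\eta(ds):=\bpi(ds)g(s)^L/\epsilon$. Then $\bpi=(1-\epsilon)\bpi_L+\epsilon\eta$, so $\|\bpi_L-\bpi\|_{TV}\leq\epsilon$. It remains to show that $\epsilon\leq4R_L$.

On $\{g>0\}$ define $Z:=A(g^L)/g$. By \eqref{eq:fix}, $0\leq Z\leq1$ and $1-a=g(1-Z)$, while $a=1$ on $\{g=0\}$. Thus $R_L=\epsilon\,\eta((1-Z)^L)$. The inequality between arithmetic and geometric means, together with $L\geq3$, gives
\begin{align}\label{eq:amgm}
\ell\geq Lg^{(L-1)/2}\geq Lg^{L-2}.
\end{align}
Applying Lemma~\ref{lem:schur} to $f=g^{L-1}$,
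\begin{align*}
\epsilon\,\eta(Z)=\bpi\big(g^{L-1}A(g^L)\big)\leq\bpi\big(g^{L-1}A(g^{L-1})\big)\leq\bpi(g^{2L-2}/\ell)\leq\epsilon/L.
\end{align*}
By Jensen's inequality, $R_L\geq\epsilon(1-1/L)^L\geq\epsilon/4$.
\end{proof}

\subsection{Rate of convergence}

The lower bound on $a$ in Lemma~\ref{lem:gap}, and the boundedness of $t^ke^{-t}$ for $t>0$, give the following.

\begin{corollary}\label{cor:rate}
Assume (P1), (W0) and (L). Then
\begin{align*}
\|\pi_L-\pi\|_{TV}\leq4\int\pi(dx)\,\E\Big[W_x\exp\Big\{-\frac{\gamma L}{K^2(1+W_x)}\Big\}\Big].
\end{align*}
This is $O(L^{-k})$ if $\int\pi(dx)\E[W_x^{1+k}]<\infty$ for some $k>0$. It is exponentially small in $L$ if the weights are uniformly bounded.
\end{corollary}

The moment is averaged over $\pi$, and reducing the bias leaves the cost of an iteration unchanged. Increasing $L$ does allow longer holding times, whose effect we bound next.

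\begin{theorem}\label{thm:mse}
Assume (P1), (W0) and $L\geq2K^3/\gamma$. Suppose that $\nu(G)=1$ and $\nu\leq M\bpi$ for some $M<\infty$. There is $C$, depending only on $K$, $\gamma$ and $M$, such that for all $n\geq1$ and $|f|\leq1$
\begin{align}\label{eq:var}
\E\Big[\Big(\frac1n\sum_{t<n}f(X_t)-\pi_L(f)\Big)^2\Big]\leq\frac Cn\int\pi(dx)\,\E\big[W_x\min\{L,1+W_x\}\big].
\end{align}
Suppose also that $\int\pi(dx)\E[W_x^{1+k}]\leq M$ for some $k\in(0,1]$, and take $L=\lceil\max\{2K^3/\gamma,\,n^{1/(1+k)}\}\rceil$. Then
\begin{align}\label{eq:mse}
\E\Big[\Big(\frac1n\sum_{t<n}f(X_t)-\pi(f)\Big)^2\Big]\leq C'n^{-2k/(1+k)},
\end{align}
where $C'$ depends only on $K$, $\gamma$, $M$ and $k$.
\end{theorem}

Below, $C$ denotes a constant that depends only on $K$, $\gamma$ and $M$, and may change from line to line.

\begin{lemma}\label{lem:second}
Under the assumptions for \eqref{eq:var}, $\E_{\hat\mu}[T^2]\leq C\bpi(\ell)$ and $\E[T_0^2]\leq C\bpi(\ell)$.
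\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
For $i\geq1$, consider the iterations after the visit of $\Phi$ to $\hat S_{i-1}$, up to and including its visit to $\hat S_i$. Let $T_i$ be their number, and let $Y_i$ be the sum of $f(X_t)-\pi_L(f)$ over them. Then $|Y_i|\leq2T_i$, and
\begin{align}\label{eq:split}
\Big|\sum_{t<n}\big(f(X_t)-\pi_L(f)\big)\Big|\leq2(T_0+1)+\max_{j\leq n}\Big|\sum_{i=1}^jY_i\Big|+2\max_{1\leq i\leq n}T_i.
\end{align}
By Lemma~\ref{lem:gap}(i), the law $\nu(ds)b(s)/\nu(b)$ of $\hat S_0$ is at most $C\hat\mu$. To bound the second moments of the last two terms we may therefore take $\hat S_0\sim\hat\mu$. Then $\E[\max_{1\leq i\leq n}T_i^2]\leq n\E_{\hat\mu}[T^2]$.

By Lemma~\ref{lem:markov}, the $Y_i$ are independent given $\hat S$, and the conditional law of $Y_i$ depends only on $\hat S_i$. Let $y(\hat S_i)$ be its conditional mean. Lemma~\ref{lem:occ} gives $\hat\mu(y)=0$. By Lemma~\ref{lem:gap}(iii) we can write $y=\xi-J\xi$ with $\hat\mu(\xi^2)\leq C\hat\mu(y^2)\leq C\E_{\hat\mu}[T^2]$. Now
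\begin{align*}
\sum_{i=1}^jY_i=\sum_{i=1}^j\big(Y_i-y(\hat S_i)+\xi(\hat S_i)-J\xi(\hat S_{i-1})\big)+J\xi(\hat S_0)-J\xi(\hat S_j).
\end{align*}
The sum on the right is a martingale. We apply Doob's inequality to it, and bound $\max_{j\leq n}(J\xi(\hat S_j))^2$ by the corresponding sum. This shows that the middle term of \eqref{eq:split} has second moment at most $Cn\E_{\hat\mu}[T^2]$.

By Lemma~\ref{lem:second}, the left side of \eqref{eq:var} is at most $C\bpi(\ell)/n$. Lemma~\ref{lem:gap} gives $\ell\leq\min\{L,1/b\}\leq C\min\{L,1+w\}$, which proves \eqref{eq:var}. Finally, $\min\{L,1+w\}\leq L^{1-k}(1+w)^k$. With Corollary~\ref{cor:rate}, the left side of \eqref{eq:mse} is at most a constant multiple of $L^{1-k}/n+L^{-2k}$, and the stated choice of $L$ gives the result.
\end{proof}

The rate in \eqref{eq:mse} cannot be improved. The first part of the next result adapts the two-point argument for heavy-tailed mean estimation \citep{DLLO16}.

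\begin{proposition}\label{prop:lower}
Let $k\in(0,1]$. There are $c>0$ and a family of problems on $\X=\{0,1\}$, with a common $q$ and $\nu$, that satisfy the assumptions for \eqref{eq:mse} with $K=2$, $\gamma=1/2$ and $M=5$, and have the following property. For $n\geq8$, the worst-case mean square error in estimating $\pi(\{1\})$ is
\begin{enumerate}
\item at least $cn^{-2k/(1+k)}$ for any procedure that draws at most $n$ estimates of the unnormalised density;
\item at least $cn^{-k}$ for the average of $n$ iterations of the pseudo-marginal algorithm.
\end{enumerate}
\end{proposition}

For $k<1$ we have $k<2k/(1+k)$, so backtracking improves on the pseudo-marginal average by a power of $n$ in the worst case.

\section{Discussion}

Redrawing the current estimate and backtracking both end long runs of rejections. Redrawing breaks the symmetry \eqref{eq:sym}, and by Proposition~\ref{prop:nogo} no refreshing rule is stable for all weights. Backtracking keeps the symmetry. Its only effect on the target is to condition on survival, so a limit always exists under (L), and the bias is controlled by the acceptance probability alone.

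The method has limitations. It is inexact for finite $L$, and it must store past accepted states. It does not repair a poor initialisation, because the number of roots tried has mean $1/\nu(b)$. We have not shown that it produces a single approximate draw from $\pi$ more cheaply than the pseudo-marginal algorithm. The gains proved here concern geometric ergodicity and the error of averages.

Two questions remain open. We do not know which conditions would allow the cap to be removed in Corollary~\ref{cor:tails}(ii). Nor do our geometric rates cover weights that degenerate in some directions of an unbounded space while staying accurate in others. Theorems~\ref{thm:limit} and~\ref{thm:bias} still apply in both situations.

\appendix
\section{Proofs}\label{app}

\subsection{Some identities}

For fixed $s$, let $B_s$ be binomial with parameters $L$ and $b(s)$. Then $h=\Prob[B_s\geq1]$ and $bD=\Prob[B_s=1]$. When $b>0$, put $\theta:=bD/h=D/\ell<1$. Decomposing according to the trial at which the second or third success occurs,
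\begin{align}\label{eq:binom}
b^2\sum_{j<L}jg^{j-1}=\Prob[B_s\geq2]=h(1-\theta)\geq b^2,\qquad b^3\sum_{j<L}j(j-1)g^{j-2}=2\Prob[B_s\geq3]\leq2h.
\end{align}
Conditioning on the first generation of a tree gives
\begin{align}\label{eq:gf}
F_z=z\big(1-a+A(F_z^L)\big).
\end{align}
Restricting to trees of bounded height shows that $F_z$ is the increasing limit of the iterates of the right side, started from zero. Finally, by \eqref{eq:sym} and \eqref{eq:fix}, for $f\geq0$
\begin{align}\label{eq:dual}
\bpi(hAf)=\bpi(bf).
\end{align}

\subsection{Section~\ref{sec:ex}}

\begin{proof}[Proof of Proposition~\ref{prop:nogo}]
For $j\geq0$, let $t_j:=j+2$ and $c_j:=8^{-j-1}/t_j$. Define a preliminary estimate that equals $c_j$ at state $3j$ and $c_jt_j$ at state $3j+1$. At state $3j+2$ it equals $c_jt_j$ or $c_{j+1}$, with probability $1/2$ each. At each of these states $i$, it is smaller than $2^{-i}$. Independently, with probability $1/t_j$, replace it by the positive constant that makes the overall mean $2^{-i}$.

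Fix a refreshing rule, and let $p_i$ and $q_i$ be the probabilities of moving up and down from $i$. With probability at least $4^{-N}$, none of the $2N$ estimates in an iteration is replaced. In that case, the estimates at $3j+1$ are $t_j$ times those at $3j$. Across each of the other two edges, all $2N$ estimates then coincide with probability $2^{-N}$. It follows that $q_i>0$ for $i\geq1$, that
\begin{align*}
p_i\geq\tfrac12\,8^{-N}\inf_{t\geq1}\psi(\one,t\one)>0\quad\text{for all }i,\qquad\text{and that}\qquad q_{3j+1}\leq\psi(t_j\one,\one)+\frac{2N}{t_j}\leq\frac{1+2N}{t_j}.
\end{align*}
The ratios $q_i/p_i$ are thus bounded, and they tend to zero along $i=3j+1$. Hence $\sum_n\prod_{i=1}^nq_i/p_i<\infty$, which is the criterion for a birth--death chain to be transient.
\end{proof}

\subsection{Section~\ref{sec:limit}}

\begin{proof}[Proof of Lemma~\ref{lem:schur}]
Let $b_j(s)$ be the probability that generation $j$ of the tree is non-empty, and let $h_j:=1-(1-b_j)^L$. Then $b_0=1$, $b_{j+1}=Ah_j$ and $b_j\downarrow b$. Since $a>0$, every $h_j$ is positive. Integrate the inequality
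\begin{align*}
2f(s)f(s')\leq f(s)^2\frac{h_j(s')}{h_j(s)}+f(s')^2\frac{h_j(s)}{h_j(s')}
\end{align*}
against the symmetric measure \eqref{eq:sym}. This gives
\begin{align*}
\bpi(fAf)\leq\bpi(f^2b_{j+1}/h_j)\leq\bpi(f^2b_j/h_j).
\end{align*}
The function $b_j/h_j=1/\sum_{i<L}(1-b_j)^i$ is at most one and converges to $1/\ell$, so the first claim follows by dominated convergence.

If $b=0$ almost everywhere, then $\ell=L$ almost everywhere, and $f=1$ gives $\bpi(a)\leq1/L$. Under (L) we therefore have $\bpi(b>0)>0$. Since $b\geq Ab$, we have $b\geq A^jb$ for all $j$, and irreducibility gives $b>0$ everywhere.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
Condition on the types of the roots and on the first $n$ iterations. The trees of the entries then on the stack have not been examined, so they are independent and have their original laws. Condition further on the position of the highest immortal entry. This information determines $\Phi_0,\dots,\Phi_n$, since the highest immortal entry at an earlier time is the present one or an ancestor of it. The trees remain independent. Those above that position are conditioned to be finite, and the one at that position is conditioned to be infinite.

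If the top entry is immortal, the next word has $j$ letters exactly when its first $j-1$ children are mortal and the $j$th is immortal. This gives (i). If the top entry is mortal, it has either no children or $L$ mortal children. This gives (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:occ}]
The term $n=T$ contributes the measure $\mu$, with density $hb$ with respect to $\bpi$. The other terms count the mortal entries created by the first transition, and all their descendants. By Lemma~\ref{lem:markov}(i), \eqref{eq:dual} and \eqref{eq:binom}, the mean measure of the first group has density
\begin{align*}
b^2\sum_{j=1}^L(j-1)g^{j-1}=gh(1-\theta).
\end{align*}
Suppose that one generation of mortal entries has mean density $ghf$. By Lemma~\ref{lem:markov}(ii) and \eqref{eq:sym}, the next has mean density
\begin{align*}
Lg^LA(hf)=Lg^Lb\,Jf=gh\,\theta Jf.
\end{align*}
States with $g(s)=0$ cause no difficulty here, because $A(s,ds')g(s')^L=0$ for them, by \eqref{eq:fix}. Summing over generations, the mortal entries have total mean density
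\begin{align*}
gh\sum_{j\geq0}(\theta J)^j(1-\theta)=gh(1-f_\infty),\qquad f_\infty:=\lim_{j\to\infty}(\theta J)^j1.
\end{align*}
The limit satisfies $f_\infty=\theta Jf_\infty$. Integrating against the invariant measure $\mu$ gives $\mu((1-\theta)Jf_\infty)=0$. Since $\theta<1$, it follows that $f_\infty=0$ almost everywhere. The total density is $hb+gh=h$.
\end{proof}

\subsection{Section~\ref{sec:geom}}

\begin{proof}[Proof of Lemma~\ref{lem:dead}]
By \eqref{eq:binom}, $h(1-\theta)\geq b^2\geq h^2/L^2$. By the Cauchy--Schwarz inequality, $A(h^2)\geq(Ah)^2=b^2$. Therefore
\begin{align*}
A(Db)=Ah-A(h(1-\theta))\leq b-b^2/L^2.
\end{align*}
Let $\beta:=\inf_Hb$ and $v:=1+L^3b/\beta^2$, a bounded function. As $D\leq L$,
\begin{align*}
A(Dv)\leq La+v-1-Lb^2/\beta^2\leq v-1/2.
\end{align*}
The last step uses $La\leq1/2$ outside $H$, and $La\leq Lb^2/\beta^2$ on $H$.

Put $\bar F:=g+\varepsilon v$. As $\varepsilon\to0$, $\bar F^L=g^L+\varepsilon Dv+O(\varepsilon^2)$ uniformly on $\Sp$. For small $\varepsilon>0$, \eqref{eq:fix} therefore gives $1-a+A(\bar F^L)\leq\bar F-\varepsilon/4$. Choose $z>1$ with $(z-1)\sup\bar F\leq\varepsilon/4$. Then $z(1-a+A(\bar F^L))\leq\bar F$. All the iterates of \eqref{eq:gf} stay below $\bar F$, and so $F_z\leq\bar F$.
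\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Take $z>1$ from Lemma~\ref{lem:dead}, and let $T_i$ be the time that $\Phi$ takes to go from $\hat S_{i-1}$ to $\hat S_i$. By Lemma~\ref{lem:markov}, the $T_i$ are independent given $\hat S$, and
\begin{align*}
\E[z^{T_i}\mid\hat S]=\frac z{\ell(\hat S_i)}\sum_{j<L}F_z(\hat S_i)^j\leq B
\end{align*}
for a constant $B$. Choose $\varepsilon\in(0,1)$ with $B^\varepsilon\leq\kappa$. By Jensen's inequality, $\E[z^{\varepsilon T_i}\mid\hat S]\leq\kappa$. The return time of $\Phi$ to $C$ is $T_1+\dots+T_{\sigma_C}$, and
\begin{align*}
\sup_{s\in C}\E_s\big[z^{\varepsilon(T_1+\dots+T_{\sigma_C})}\big]\leq\sup_{s\in C}\E_s[\kappa^{\sigma_C}]<\infty.
\end{align*}
By \eqref{eq:comp}, $C$ is small for $\mathbf P$, so (F2) gives geometric ergodicity.

The delay $T_0$ is the total size of the trees before the first infinite one. Hence, for $z>1$ close enough to one,
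\begin{align}\label{eq:delay}
\E[z^{T_0}]=\nu(b)/(1-\nu(F_z))<\infty,
\end{align}
because $\nu(F_z)\to\nu(g)<1$ as $z\downarrow1$. If $\nu=\delta_s$, then $\Phi_{T_0}=s$. The last claim follows by splitting according to whether $T_0\leq n/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\hat a(x,w):=\int q(x,dy)\min\{1,r(x,y)/w\}$. Jensen's inequality, (W0) and \eqref{eq:gamma} give
\begin{align}\label{eq:ahat}
\hat a(s)/K^2\leq A(s,G)\leq a(s)\leq\hat a(s)\quad\text{and}\quad\hat a(x,w)\geq\gamma/\max\{1,w\}.
\end{align}
This proves the bound on $a$. Next, $\bpi(a)=\iint\pi(dx)q(x,dy)\E\min\{W_x,r(x,y)W_y\}$, with independent weights. Restricting both to $[1/K,K]$ gives $\bpi(a)\geq\gamma/K^3$, and (L) follows.

By \eqref{eq:ahat}, $A(s,G)\geq\gamma/K^3$ on $G$. Take $b_j$ and $h_j$ from the proof of Lemma~\ref{lem:schur}. If $h_j\geq1/2$ on $G$, then $b_{j+1}\geq\gamma/(2K^3)\geq1/L$ on $G$, and so $h_{j+1}\geq1-e^{-1}>1/2$ there. Since $h_0=1$, induction proves (i). For (ii), note that $A(h1_G)\geq A(\cdot,G)/2\geq a/(2K^2)$ and $A(h1_G)\leq b\leq a$.

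For (iii), let $f$ be bounded on $\Sp$, and let $\bar f(x)$ be the mean of $f(x,W_x)$ given $W_x\in[1/K,K]$. Subtract a constant from $f$ so that $\pi(\bar f)=0$. Define
\begin{align*}
\mathcal E&:=\frac12\iint\bpi(ds)A(s,ds')h(s)h(s')(f(s)-f(s'))^2,\\
\mathcal I&:=\iiint\pi(dx)Q_x(dw)q(x,dy)\min\{w,r(x,y)\}\,h(x,w)\,(f(x,w)-\bar f(y))^2.
\end{align*}
Here $\mathcal E$ is the Dirichlet form of $J$ with respect to $\mu$. Restrict its integral to $s'=(y,u)\in G$, where $h\geq1/2$ and $\min\{w,ru\}\geq\min\{w,r\}/K$. Then (W0) and Jensen's inequality in $u$ give $\mathcal I\leq4K^2\mathcal E$. The same argument in $w$, followed by \eqref{eq:gamma}, gives
\begin{align*}
\mathcal I\geq\frac1{2K^2}\iint\pi(dx)q(x,dy)\alpha(x,y)(\bar f(x)-\bar f(y))^2\geq\frac\gamma{K^2}\pi(\bar f^2).
\end{align*}
Now use $b\leq\hat a$, the bound $f(x,w)^2\leq2(f(x,w)-\bar f(y))^2+2\bar f(y)^2$, and $\E\min\{W_x,r\}\leq\alpha$. By the symmetry of $\pi(dx)q(x,dy)\alpha(x,y)$,
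\begin{align*}
\mu(f^2)\leq\bpi(h\hat af^2)\leq2\mathcal I+2\iint\pi(dx)q(x,dy)\alpha(x,y)\bar f(y)^2\leq2\mathcal I+2\pi(\bar f^2)\leq\frac{16K^4}\gamma\mathcal E.
\end{align*}
The variance is at most the second moment, and bounded functions are dense in $L^2(\mu)$, so (iii) follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tails}]
Write $q$ also for the increment density. By Theorem~\ref{thm:tails}, it suffices to place $H$ inside a small set.

In case (i),
\begin{align*}
a(x,w)\leq\int q(z)\Prob[W_{x+z}>0]\,dz\qquad\text{and}\qquad a(x,w)\leq\frac{\sup q}{\pi(x)w}.
\end{align*}
The first bound tends to zero as $\|x\|\to\infty$. Hence $H\subseteq B\times(0,w_0]$ for a closed ball $B$ and a finite $w_0$. On this set, $A(s;dy,du)\geq c1_B(y)\min\{1,u\}Q_y(du)\,dy$ for some $c>0$, so the set is small.

In case (ii), use the coordinates $(x,v)$ with $v:=\log(\pi(x)w)$. The capped kernel has density
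\begin{align*}
q(y-x)\,p(y,v'-\log\pi(y))\min\{1,e^{v'-v}\}\,1\{|v'-v|\leq\Lambda\}.
\end{align*}
This is bounded below on compact subsets of $\{|v'-v|\leq\Lambda\}$. By chaining such steps, for each compact box some power of the kernel has a density that is bounded below between any two points of the box. Thus compact sets are small, and the chain is irreducible and aperiodic. Uniformly in $v$,
\begin{align*}
a(x,v)\leq\int q(z)\min\Big\{1,2\Lambda\sup_tp(x+z,t)\Big\}dz\to0\quad\text{as }\|x\|\to\infty.
\end{align*}
Also $a(x,v)\leq\int q(y-x)\Prob[|\log(\pi(y)W_y)-v|\leq\Lambda]\,dy$. The probability tends to zero for each $y$ as $|v|\to\infty$. Since $q$ is bounded and integrable, the integral tends to zero uniformly for $x$ in any ball. Hence $H$ lies in a compact set.
\end{proof}

\subsection{Section~\ref{sec:bias}}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Let $m_1(s):=\E_s[\tau;\tau<\infty]$ and $m_2(s):=\E_s[\tau(\tau-1);\tau<\infty]$. By Lemma~\ref{lem:dead}, both are bounded for fixed $L$, and we may differentiate \eqref{eq:gf} at $z=1$:
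\begin{align}\label{eq:mom}
m_1=g+A(Dm_1),\qquad m_2=A\big(2Dm_1+L(L-1)g^{L-2}m_1^2+Dm_2\big).
\end{align}

We first bound $m_1$ uniformly in $L$. On $G$ we have $b\geq1/L$, so \eqref{eq:amgm} gives $\theta\leq g^{(L-1)/2}\leq e^{-1/3}<3/4$. By Lemma~\ref{lem:gap}(ii), $J\theta\leq1-1/(8K^2)$ and $a\leq2K^2b$. With $v:=1+16K^4Lb$, it follows that
\begin{align*}
A(Dv)\leq La+16K^4Lb\,J\theta\leq v-1.
\end{align*}
Writing $AD$ for the operator $f\mapsto A(Df)$, we obtain $\sum_{j\geq0}(AD)^j1\leq v$. Iterating the first equation in \eqref{eq:mom} then gives $m_1\leq v$. Consequently
\begin{align*}
bDm_1\leq Lb\,e^{-(L-1)b}(1+16K^4Lb)\leq C.
\end{align*}
By Lemma~\ref{lem:gap}, $Dm_1\leq C/b\leq C(1+w)$. Insert this in \eqref{eq:mom}. Proposed weights have mean one, so $m_1\leq1+2C$.

Next, multiply the second equation in \eqref{eq:mom} by $h$, integrate against $\bpi$, and use \eqref{eq:dual}. We have $bD=\theta h\leq1$ and $L(L-1)bg^{L-2}=2\Prob[B_s=2]/b\leq2\ell$. Therefore
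\begin{align}\label{eq:m2}
\bpi\big(h(1-\theta)m_2\big)\leq2\bpi(m_1)+2\bpi(\ell m_1^2)\leq C\bpi(\ell).
\end{align}

By Lemma~\ref{lem:markov} and \eqref{eq:dual}, $\int\mu(ds)\E_s[z^{T-1}]=\bpi(b^2\sum_{j<L}F_z^j)$. Differentiating twice, and using \eqref{eq:binom} and \eqref{eq:m2},
\begin{align*}
\int\mu(ds)\,\E_s[(T-1)(T-2)]\leq2\bpi(\ell m_1^2)+\bpi\big(h(1-\theta)m_2\big)\leq C\bpi(\ell).
\end{align*}
Lemma~\ref{lem:occ} gives $\int\mu(ds)\E_s[T]\leq1$. Lemma~\ref{lem:gap}(i) and $\bpi(G)\geq K^{-2}$ give $\mu(\Sp)\geq\gamma/(4K^5)$. Together these prove the first claim.

For the second, differentiate \eqref{eq:delay} to get
\begin{align*}
\E[T_0^2]=\frac{\nu(m_1)+\nu(m_2)}{\nu(b)}+\frac{2\nu(m_1)^2}{\nu(b)^2}.
\end{align*}
Here $\nu(b)\geq\gamma/(2K^3)$. Since $h(1-\theta)\geq1/8$ on $G$, we have $\nu(m_2)\leq8M\bpi(h(1-\theta)m_2)$, and \eqref{eq:m2} finishes the proof.
\end{proof}

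\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $q(x,\cdot)$ be uniform on $\{0,1\}$, and start at $x=0$ with $w=1$. The problems are indexed by $p\in[0,1/2]$. The estimate at $0$ is always $1$. The estimate at $1$ is $1+p^{-1/(1+k)}$ with probability $p$, and is $1$ otherwise. With $\Delta:=p^{k/(1+k)}$, the target satisfies
\begin{align*}
\pi(\{1\})=\frac{1+\Delta}{2+\Delta}\in\Big[\frac12+\frac\Delta6,\frac23\Big].
\end{align*}
The marginal chain has spectral gap and acceptance probabilities at least $3/4$. The weights lie in $[1/2,1]$ with probability at least $1/2$, and their moments of order $1+k$ are at most $1+2^{1+k}\leq5$. Finally $\nu\leq3\bpi$, so the assumptions hold.

For (i), compare $p=0$ with $p=1/(2n)$. Under the second, the first $n$ estimates at state $1$ all equal one with probability at least $1/2$. The law of the output of any procedure is thus at least one half of its law under $p=0$. The two values of $\pi(\{1\})$ differ by at least $\Delta/6$, so one of the two mean square errors is at least $\Delta^2/216$.

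For (ii), take $p=n^{-(1+k)}$, so that the large estimate equals $1+n$. Each iteration proposes it with probability $p/2$, and it is always accepted. With probability at least a constant multiple of $n^{-k}$, this happens within the first $\lfloor n/8\rfloor$ iterations. Each later iteration replaces it by an estimate equal to one with probability at most $1/(1+n)$, so it is kept until time $n$ with probability at least $e^{-1}$. On this event the average of $1\{X_t=1\}$ is at least $7/8$, whereas $\pi(\{1\})\leq2/3$.
\end{proof}

\end{document}
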